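\documentclass{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\newtheorem{thrm}{Theorem}[section]
\newtheorem{prpstn}{Proposition}
\newtheorem{lmm}{Lemma}
\newtheorem{dfntn}{Definition}
\newtheorem{rmrk}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\LL}{\mathbb L}
\newcommand{\F}{\mathcal F}
\newcommand{\one}{\mathbf 1}

\title{Sharp bounds for the next forecast of hold-out on Markov processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Hold-out selects one of $N$ predictors of a Markov process on a validation sample of length $m$. The known oracle inequalities bound the stationary risk of the selected predictor, with a remainder logarithmic in $N$. We determine how far they extend to its risk on the observation that follows the validation sample, for chains with mixing time at most $T$. For bounded losses, the best leading constant is $N$ instead of $1$. If one candidate never errs and ties go to the smallest index, the worst-case risk has order $\min\{1,\frac{T\ln N}{m}(1+\frac{\ln N}{\ln m})\}$ for $3\le T\le\sqrt{\min(m,N)}$. The squared logarithm occurs even for independent observations and predictors with two lags. For classification with margin $h$ and the Bayes predictor among the candidates, the excess risk is at most $17N/(hm)$ once $m\ge4T\log_2m$. The order $\min(1,N/m)$ is attained with constant margin and bounded mixing time.
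\end{abstract}

\maketitle

\section{Introduction}
A forecaster who uses hold-out fits $N$ prediction functions on the beginning of a series, compares them on the last $m$ observations, and applies the winner to the next one. Garnier, Langhendries and Rynkiewicz \cite{GLR} proved oracle inequalities for this method on uniformly ergodic Markov chains. For a given mixing time, their remainder has order $\sqrt{\ln N/m}$ in general. It has order $\ln N/m$ if a candidate has zero loss, or if a margin condition holds and the Bayes predictor is a candidate. These results concern the stationary risk, that is, the performance of the winner on an independent copy of the series. The forecast that is actually issued is computed from the last validation observations, which have also helped to choose the winner. It is natural to ask whether the same inequalities hold for this forecast.

The two risks are known as the independent-realization and same-realization prediction errors. For autoregressive order selection by AIC, Ing and Wei \cite{IW} showed that they are asymptotically equivalent under regularity conditions; they also recall estimation problems where the two differ. In learning theory, Mohri and Rostamizadeh \cite{MR} treat test points that depend on the sample, but for uniformly stable algorithms, and hold-out is not stable. The bounds of Kuznetsov and Mohri \cite{KM} converge when the test point moves away from the sample. Zimin and Lampert \cite{ZL} replace the empirical risk by a kernel estimate of the conditional risk. Hold-out repeated at every date is the follow-the-leader strategy, which fails on deterministic sequences where the experts err in turn (see Cesa-Bianchi and Lugosi \cite{CBL}). Its cumulative regret is bounded by the number of leader changes (de Rooij et al. \cite{dR}), and Ballarin et al. \cite{BGL} study this regret for mixing losses with a unique best expert. Other online algorithms obtain fast cumulative rates on Markov chains with a margin (Koolen et al. \cite{KGE}). We know of no earlier matching bounds for the next forecast of hold-out at a given sample size.

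We show that none of the three rates of \cite{GLR} extends to this forecast, and we find what replaces them. Our main result concerns the case of a candidate with zero loss. With ties going to the smallest index, and mixing time at most $T$ where $3\le T\le\sqrt{\min(m,N)}$, the worst-case risk has order
\[
\min\Big\{1,\ \frac{T\ln N}{m}\Big(1+\frac{\ln N}{\ln m}\Big)\Big\}.
\]
The lower bound uses independent observations, so the dependence comes only from overlapping lags. With two lags, a small constant risk already requires a validation sample of order $(\ln N)^2/\ln\ln N$, whereas $\ln N$ suffices for independent input-output pairs (Blumer et al. \cite{BEHW}).

The second section sets the notation. The third shows that the best leading constant for bounded losses is $N$. The fourth gives the result above. The fifth treats classification with a fixed margin and the Bayes predictor among the candidates: after a burn-in, the mixing time leaves the rate, but $\ln N$ becomes $N$. There we also find the order of the gap after the validation sample that restores the stationary bounds. The longer proofs are in the Appendix.

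\section{The model}
\subsection{The observed process}
We use the framework of \cite{GLR}. Let $(Y_t)_{t\in\mathbb Z}$ be a stationary, homogeneous Markov chain of order at most $p$ on a Polish space $\mathcal Y$. Then $X_t=(Y_t,\dots,Y_{t-p})$ is a chain of order one, with kernel $K$ and stationary law $Q$. We write $\PP_x$ for its law given $X_0=x$, and $\PP_Q$ for its law in stationarity.

\begin{dfntn}
Let $d(t)=\sup_xd_{TV}(K^t(x,\cdot),Q)$ and $t_{mix}=\min\{t:d(t)\le1/4\}$. Throughout, $T$ is a positive integer such that $t_{mix}\le T$.
\end{dfntn}

The usual submultiplicativity of the distance between rows of $K^t$ (see \cite[Chapter 4]{LP}) gives
\begin{equation}\label{mix}
d(t)\le\sup_{x,x'}d_{TV}\big(K^t(x,\cdot),K^t(x',\cdot)\big)\le2^{-\lfloor t/T\rfloor}.
\end{equation}
If the $Y_t$ are independent, then $t_{mix}\le p+1$. If $p=1$, then $t_{mix}$ exceeds the mixing time of $(Y_t)$ by at most one. The letters $c$ and $C$ denote positive universal constants, and $[n]=\{1,\dots,n\}$.

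\subsection{Candidates and risks}
Let $L:\mathcal Y^2\to[0,1]$ be a measurable loss. For a measurable $g:\mathcal Y^p\to\mathcal Y$, put
\[
L(g(X_t))=L\big(g(Y_{t-1},\dots,Y_{t-p}),Y_t\big),\qquad\LL(g)=\E_QL(g(X_1)).
\]
Let $g^*$ minimize $\LL$ over all such functions. We place the last learning observation at time $0$. Given the learning sample, the candidates $g_1,\dots,g_N$, with $N\ge2$, are fixed functions. Their bias is $\Delta=\min_k\LL(g_k)-\LL(g^*)$.

\begin{dfntn}
Hold-out selects an index $\hat k$ that minimizes $\sum_{t=1}^mL(g_k(X_t))$. Unless stated otherwise, ties go to the smallest index. Its stationary risk, and its forecast risk after a gap $b\ge0$, are
\[
R_\infty=\E\,\LL(g_{\hat k}),\qquad R_b=\E\,L\big(g_{\hat k}(X_{m+b+1})\big).
\]
\end{dfntn}

The oracle inequalities of \cite{GLR} bound $R_\infty$, and we study $R_0$. Our upper bounds hold under $\PP_x$, hence conditionally on the learning sample. In our examples, the candidates do not depend on the learning sample, and expectations are under $\PP_Q$ unless a starting point is specified.

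We shall often use the conditional excess loss
\[
r_k(x)=\E_x\big[L(g_k(X_1))-L(g^*(X_1))\big],\qquad Qr_k=\LL(g_k)-\LL(g^*).
\]
It depends only on the $p$ most recent coordinates of $x$. Thus $r_k\ge0$ $Q$-almost surely, since otherwise using $g_k$ on $\{r_k<0\}$ would improve $g^*$. By the Markov property,
\begin{equation}\label{excess}
R_b=\E\,L(g^*(X_{m+b+1}))+\E\,r_{\hat k}(X_{m+b}).
\end{equation}

\subsection{Two known inequalities}
Theorem 3.1 of \cite{GLR} implies that, for each candidate and $0\le\varepsilon\le1$,
\begin{equation}\label{hoeffding}
\PP_x\Big(\pm\Big(\frac1m\sum_{t=1}^mL(g_k(X_t))-\LL(g_k)\Big)>\varepsilon\Big)\le5\exp\Big(-\frac{m\varepsilon^2}{11T}\Big).
\end{equation}
Conditioning on the observations up to time $m$, as in Remark 1 of \cite{GLR}, gives
\begin{equation}\label{gap}
|R_b-R_\infty|\le2^{-\lfloor b/T\rfloor}.
\end{equation}
Suppose that $b=T\lceil\log_2m\rceil\le m/2$. A forecaster who ignores the last $b$ validation losses then obtains the rates of \cite{GLR} for the forecast of $Y_{m+1}$. The lower bounds below therefore describe a cost of hold-out that another rule can avoid.

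\section{First bounds for bounded losses}
\subsection{An example with independent observations}
The forecast of hold-out can be worse than that of every candidate, however long the validation sample.

\begin{prpstn}
Let the $Y_t$ be independent uniform signs, $\mathcal Y=[-2,2]$ and $L(y,y')=(y-y')^2/16$. For the two predictors $g_1=Y_{t-2}+Y_{t-1}$ and $g_2=Y_{t-2}-Y_{t-1}$, we have $\LL(g_1)=\LL(g_2)=3/16$, and $R_0=1/4$ for every $m\ge1$.
\end{prpstn}

\subsection*{Proof}
The products $U_t=Y_tY_{t-1}$ are independent uniform signs, and
\[
L(g_1(X_t))-L(g_2(X_t))=(U_{t-1}-U_t)/4.
\]
The sum telescopes, so $\hat k=2$ exactly when $U_0=1$ and $U_m=-1$. This event has probability $1/4$. On it, the conditional loss of $g_2$ at time $m+1$ exceeds that of $g_1$ by $1/4$. Hence $R_0=3/16+1/16$. $\blacksquare$

\subsection{The leading constant}
Theorem 3.3 of \cite{GLR} gives $R_\infty-\LL(g^*)\le\Delta+C\sqrt{T\ln N/m}$. For $R_0$, the best factor in front of $\Delta$ is $N$.

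\begin{thrm}\label{constant}
The following statements hold for any way of breaking ties.
\begin{enumerate}
\item For every chain, every family of candidates and every starting point,
\[
R_0-\LL(g^*)\le N\Delta+CN\sqrt{\frac{T\ln(mN)}m}.
\]
\item For every $N\ge2$, there are a finite chain with $p=1$ and $t_{mix}\le4$, and $N$ candidates whose excess misclassification risks all equal $\Delta=1/(4N)$, such that $R_0-\LL(g^*)\to N\Delta=1/4$ as $m\to\infty$, for a set of starting points of probability $1/2$.
\end{enumerate}
\end{thrm}

\subsection*{Proof}
For (1), let $\varepsilon^2=11T\ln(mN)/m$; we may assume $\varepsilon\le1$. Put $A=\{k:Qr_k\le\Delta+2\varepsilon\}$. By \eqref{hoeffding} and the union bound, $\PP_x(\hat k\notin A)\le5/m$. The function $f=\max_{k\in A}r_k^+$ takes values in $[0,1]$ and satisfies $Qf\le N(\Delta+2\varepsilon)$. So \eqref{excess} gives
\[
R_0-\LL(g^*)\le N(\Delta+2\varepsilon)+2d(m)+5/m,
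\]
and we conclude by \eqref{mix}.

For (2), take $\mathcal Y=\{\circ,0,1,\dots,N\}$. From $\circ$, the chain moves to $\circ$ or $0$ with equal probabilities. From $0$, it moves to a uniform element of $[N]$, and from there to $\circ$. The stationary masses of $\circ$, $0$ and $k\in[N]$ are $1/2$, $1/4$ and $1/(4N)$. One step after $\circ$, the distance to stationarity is $1/4$. Every state leads to $\circ$ in a fixed number of steps, at most two, so $t_{mix}\le4$.

Let $g_k$ predict $k$ after the states $0$ and $k$, and $\circ$ after the others. Then $r_k(X_t)=\one_{Y_t=k}$. Up to a term common to all candidates, the total validation loss of $g_k$ is $\one_{Y_0=k}-\one_{Y_m=k}$. If $Y_0=\circ$ and $Y_m=k$, then $k$ is the only minimizer. Thus $\E\,r_{\hat k}(X_m)=\PP(Y_m\in[N])\to1/4$ when $Y_0=\circ$. $\blacksquare$

\section{Exact rate with a zero-loss candidate}
The previous examples rely on a positive bias. We now remove it, in the case where Theorem 4.3 of \cite{GLR} bounds $R_\infty$ by $\ln N/m$ times a function of $T$. We say that a candidate \emph{errs} at time $t$ if its loss at that time is positive.

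\medskip\noindent{\bf Assumption (Z).} There is a candidate that almost surely errs at no time $t\ge1$.\medskip

On a countable space, (Z) follows from $\min_k\LL(g_k)=0$ for every starting point of positive mass. For $m\ge T$, define
\[
\rho(N,m,T)=\min\Big\{1,\ \frac{T\ln N}m\Big(1+\frac{\ln N}{\ln(em/T)}\Big)\Big\}.
\]

\subsection{Upper bound}\label{sectionupper}
Under (Z), hold-out selects the first candidate that has not yet erred. When this candidate errs, its successor is determined by the recent observations and may be about to err too. We bound the length of such runs by showing that each step of a run reveals information about the candidate that ends it.

Cut the positive times into consecutive blocks of length $7T$. Let $E_i$ be the set of candidates that err in block $i$, and $\F_i=\sigma(X_t:0\le t\le7Ti)$. Put $\varepsilon_k=\PP_Q(k\in E_1)$ and $\beta=2^{-7}$. By \eqref{mix},
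\begin{equation}\label{forget}
\text{given $\F_i$, the law of $(E_l)_{l>i+j}$ is within $\beta^j$ of its law under $\PP_Q$}
\end{equation}
in total variation. For a fixed set $V_0\subset[N]$, write
\[
V_i=V_0\setminus(E_1\cup\dots\cup E_i),\qquad\kappa_i=\min V_i.
\]

\begin{lmm}\label{entropy}
Let $0<\varepsilon\le2^{-14}$ and $w=\lfloor8\ln N/\ln(1/\varepsilon)\rfloor+1$, and assume $w\varepsilon\le2^{-7}$. Suppose that $\varepsilon_k\le\varepsilon$ for all $k\in V_0$, and that some element of $V_0$ $\PP_x$-almost surely never errs. Then
\[
\PP_x(\kappa_{2w}\ne\kappa_w)\le1/8.
\]
\end{lmm}

\subsection*{Proof}
Let $\nu$ be an $\F_i$-measurable probability on $V_0$. By \eqref{forget} and Markov's inequality, for $l\ge0$ and $u>0$,
\begin{equation}\label{fresh}
\PP_x\big(\nu(E_{i+2}\cup\dots\cup E_{i+1+l})\ge u\big)\le\beta+l\varepsilon/u.
\end{equation}
Suppose that $A=\{\kappa_{2w}\ne\kappa_w\}$ has probability larger than $1/8$, and let $\PP'=\PP_x(\cdot\mid A)$. Let $\mu_i$ be the conditional law of $\kappa_w$ given $\F_i$ under $\PP'$, in a version that is everywhere a probability on $V_0$.

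Fix $0\le i<w$. Let $S$ be the longest initial segment of $V_{i+1}$, possibly empty, such that $\mu_i(S)<\sqrt\varepsilon$. If $S\ne V_{i+1}$, let $S'$ consist of $S$ and the next element of $V_{i+1}$, and put $\nu=\mu_i(\cdot\mid S')$. Otherwise put $\nu=\mu_i$. Both $S$ and $\nu$ are $\F_{i+1}$-measurable.

On $A$, every $k\in V_{i+1}$ with $k\le\kappa_w$ belongs to $E_{i+2}\cup\dots\cup E_{2w}$. If also $\kappa_w\notin S$, this applies to all of $S'$. Since $\mu_i(S')\ge\sqrt\varepsilon$, we then have
\[
\mu_i(E_{i+2})\ge\sqrt\varepsilon/2\qquad\text{or}\qquad\nu(E_{i+3}\cup\dots\cup E_{2w})\ge1/2.
\]
Applying \eqref{fresh} at the indices $i$ and $i+1$, we obtain
\[
\PP_x(A,\ \kappa_w\notin S)\le2\beta+2\sqrt\varepsilon+4w\varepsilon\le1/16.
\]
Hence $\E'\mu_{i+1}(S)=\PP'(\kappa_w\in S)\ge1/2$.

Let $H_i$ be the conditional entropy of $\kappa_w$ given $\F_i$ under $\PP'$. The chain rule, followed by the data processing inequality for the partition $\{S,V_0\setminus S\}$, gives
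\[
H_i-H_{i+1}=\E'\,\mathrm{KL}(\mu_{i+1}\|\mu_i)\ge\E'[\mu_{i+1}(S)]\ln\frac1{\sqrt\varepsilon}-\ln2\ge\frac18\ln\frac1\varepsilon.
\]
Summing over $i<w$ yields $\ln N\ge H_0\ge\frac w8\ln(1/\varepsilon)$, which contradicts the definition of $w$. $\blacksquare$

\medskip
A renewal argument, given in the Appendix, reduces the constant $1/8$ to the order $w\varepsilon$ and leads to the following bound.

\begin{thrm}\label{zeroupper}
Assume (Z) under $\PP_x$, and let ties go to the smallest index. For all $N\ge2$ and $m\ge T$,
\[
R_0\le C\rho(N,m,T).
\]
\end{thrm}

\subsection{Lower bound}
Runs of this length do occur. The construction is in the Appendix.

\begin{thrm}\label{zerolower}
Let $3\le T\le\sqrt{\min(m,N)}$ and $p=T-1$. There are an i.i.d.\ sequence $(Y_t)$ on a finite space, a loss with values in $\{0,1\}$, and $N$ candidates satisfying (Z), such that, with ties going to the smallest index,
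\[
R_0\ge c\rho(N,m,T).
\]
For $T=3$, such an example exists for every tie-breaking rule, possibly randomized, that uses only the array of validation losses.
\end{thrm}

\begin{rmrk}
In the range of Theorem \ref{zerolower}, $\ln(em/T)$ has the order of $\ln m$, which gives the rate stated in the introduction. Averaging over the numberings of the candidates shows that Theorem \ref{zeroupper} also holds when ties are broken uniformly at random.
\end{rmrk}

\section{Exact rate under a margin condition}
In this section, $\mathcal Y$ is countable and $L(y,y')=\one_{y\ne y'}$. Write $P(y\mid z)$ for the probability of the next state $y$ given the past $z\in\mathcal Y^p$, and let $0<h\le1$.

\medskip\noindent{\bf Assumption $({\bf M}_h)$.} The function $g^*$ is one of the candidates, and $P(g^*(z)\mid z)\ge P(y\mid z)+h$ for all $z$ and all $y\ne g^*(z)$.\medskip

This implies the noise condition of \cite{GLR} with $\omega(u)=\sqrt{u/h}$. Their Theorem 5.1 then bounds $R_\infty-\LL(g^*)$ by $\ln N/(hm)$ times a function of $T$.

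\subsection{Upper bound}
\begin{thrm}\label{marginupper}
Under $({\rm M}_h)$, for every starting point and any way of breaking ties,
\[
R_0-\LL(g^*)\le\frac{16N}{hm}+N2^{-\lfloor m/(2T)\rfloor}.
\]
In particular, $R_0-\LL(g^*)\le17N/(hm)$ if $m\ge4T\log_2m$.
\end{thrm}

\subsection*{Proof}
Fix $k$, and put $D_t=L(g_k(X_t))-L(g^*(X_t))$. The margin gives $\E_xD_1^2\le r_k(x)/h$. Since $e^u\le1+u+u^2$ for $|u|\le1$,
\[
\E_xe^{-hD_1/2}\le1-hr_k(x)/4,\qquad\E_xe^{-hD_1}\le1.
\]
Define
\[
W_t=e^{-h(D_1+\dots+D_t)/2},\qquad\phi_t(x)=\E_x[W_tr_k(X_t)],\qquad s_t=\sup_x\phi_t(x).
\]
Then $\E_xW_t^2\le1$ and $\E_xW_{t+1}\le\E_xW_t-h\phi_t(x)/4$. Therefore $\sum_{t\ge0}Q\phi_t\le4/h$. The Markov property gives $\phi_{t+u}(x)=\E_x[W_u\phi_t(X_u)]$, so $(s_t)$ is nonincreasing and bounded by $1$. Using $W_T\le1+W_T^2/4$ and $d(T)\le1/4$, we also get
\[
s_{t+T}\le\sup_x\E_x\phi_t(X_T)+s_t/4\le Q\phi_t+s_t/2.
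\]
Let $n=\lfloor m/(2T)\rfloor$. For every integer $0\le t\le m/2$, iteration yields
\[
s_m\le s_{t+nT}\le2^{-n}+\sum_{l=0}^{n-1}2^{-l}Q\phi_{t+(n-1-l)T}.
\]
Averaging over these values of $t$ gives $s_m\le2^{-n}+16/(hm)$.

If $\hat k=k$, then $W_m\ge1$, because $g^*$ is a candidate. So $\E_x[\one_{\hat k=k}r_k(X_m)]\le s_m$. We sum over the at most $N-1$ candidates different from $g^*$, and use \eqref{excess} with $\E_xL(g^*(X_{m+1}))\le\LL(g^*)+2^{-n}$. $\blacksquare$

\subsection{Lower bounds}
With noise, a candidate can take the lead by luck just before it errs. This makes the factor $N$ necessary, even for a fixed margin and a bounded mixing time.

\begin{thrm}\label{marginlower}
Let $N\ge2$, $m\ge3$ and $\tau\ge3$ be integers. There are a finite chain with $p=1$ and $t_{mix}\le17\tau$, and $N$ candidates satisfying $({\rm M}_{1/3})$, such that $\LL(g_k)-\LL(g^*)\le1/m$ for every $k$, while
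\[
R_b-\LL(g^*)\ge\frac{(1-1/\tau)^b}{96\tau^2}\min\Big(1,\frac Nm\Big)
\]
for every $b\ge0$ and any way of breaking ties.
\end{thrm}

\subsection*{Proof}
Let $a=1/(8\tau\max(m,N))$. The states are $\circ$ and $(k,1),(k,2),(k,3)$ for $k\in[N-1]$, with the following transitions.
\begin{itemize}
\item From $\circ$, move to each $(k,1)$ with probability $a$, and otherwise stay.
\item From $(k,1)$, move to $(k,2)$ with probability $1/3$, and otherwise to $\circ$.
\item From $(k,2)$, move to $(k,3)$ with probability $1/\tau$, and otherwise stay.
\item From $(k,3)$, move to $\circ$.
\end{itemize}
The margin is at least $1/3$. An excursion from $\circ$ has mean length $1+(\tau+1)/3\le\tau$. Summing over the possible starting times of an excursion gives $\PP(Y_t\ne\circ)\le Na\tau\le1/8$, from $\circ$ and hence also in stationarity. From any state, the mean time to reach $\circ$ is at most $2\tau$, so $\PP(Y_{16\tau}\ne\circ)\le1/4$. Two laws that both give $\circ$ a mass of at least $3/4$ are within $1/4$ of each other. Hence $t_{mix}\le16\tau+1$.

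Let $g_N=g^*$. For $k<N$, let $g_k$ predict $(k,2)$ after $(k,1)$, predict $(k,3)$ after $(k,3)$, and agree with $g^*$ elsewhere. Its excess stationary risk is at most $2a/3\le1/m$. Call \emph{score} of a candidate its cumulative loss minus that of $g^*$. An excursion through $(k,1)$ changes only the score of $g_k$. It either adds $1$, or subtracts $1$ on entering $(k,2)$ and adds it back on leaving $(k,3)$.

With probability at least $1-1/8-1/8-ma\ge1/2$, we have $Y_0=Y_{m-3}=\circ$ with no visit to $(k,1)$ in between. The path then continues with
\[
Y_{m-2}=(k,1),\qquad Y_{m-1}=\dots=Y_{m+b-1}=(k,2),\qquad Y_{m+b}=(k,3)
\]
with probability $a(1-1/\tau)^b/(3\tau)$. In that case, the score of $g_k$ at time $m$ is $-1$ and all other scores are nonnegative. So $\hat k=k$ and $r_{\hat k}(X_{m+b})=1$. These $N-1\ge N/2$ events are disjoint, and \eqref{excess} gives the result. $\blacksquare$

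\medskip
The factor $1/h$ is also necessary if the mixing time may be as large as $N+1$. The proof is in the Appendix.

\begin{thrm}\label{hlower}
Let $0<h\le1/3$, $m\ge h^{-2}$ and $2\le N\le hm$. There are a finite chain with $p=1$ and $t_{mix}\le N+1$, and $N$ candidates satisfying $({\rm M}_h)$, such that, with ties going to the smallest index,
\[
R_0-\LL(g^*)\ge\frac{cN}{hm}.
\]
\end{thrm}

\begin{rmrk}
Suppose $m\ge3$ and $m\ge4T\log_2m$. For $h=1/3$ and $T\ge51$, the worst-case excess forecast risk has order $\min(1,N/m)$. In the range of Theorem \ref{hlower} with $T>N$, it has order $N/(hm)$. We do not determine the dependence on $h$ when $T$ is much smaller than $N$.
\end{rmrk}

\begin{rmrk}
Take $N=m$ in Theorem \ref{marginlower}. Even the slow rate $R_b-\LL(g^*)\le m^{-1/2}$ then requires
\[
b\ge(\tau-1)\ln\frac{\sqrt m}{96\tau^2}.
\]
For $T\ge51$ and $m$ large, the gap of order $T\ln m$ given by \eqref{gap} is thus optimal, up to a constant, among gaps that work for all $N$. The results of \cite{GLR} need no gap before the validation sample, but their extension to forecasting needs one after it.
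\end{rmrk}

\section{Appendix}
\subsection{Proof of Theorem \ref{zeroupper}}
We keep the notation of Section \ref{sectionupper}. We first strengthen Lemma \ref{entropy}.

\begin{lmm}\label{renewal}
Under the assumptions of Lemma \ref{entropy}, the events $B_i=\{\kappa_{iw}\ne\kappa_{(i-1)w}\}$ satisfy $\PP_x(B_i)\le6w\varepsilon+2^{2-i}$ for all $i\ge1$.
\end{lmm}

\subsection*{Proof}
Put $\pi_i=\PP_x(B_i)$ and $\eta=2w\varepsilon$. The claim is trivial for $i\le2$, so let $i\ge3$. Lemma \ref{entropy}, applied from the end of block $(i-2)w$ to the set $V_{(i-2)w}$, gives $\PP_x(B_i\cap B_{i-2})\le\pi_{i-2}/8$.

For $1\le j\le i-2$, let $A_j$ be the event that the candidate $\kappa_{(i-2-j)w}$ errs in one of the blocks $(i-2)w+1,\dots,iw$. By \eqref{forget},
\[
\PP_x(A_j\mid\F_{(i-2-j)w})\le\beta^j+\eta.
\]
If $B_i$ occurs and none of $B_{i-1-j},\dots,B_{i-2}$ does, then $\kappa_{(i-2-j)w}=\kappa_{(i-2)w}<\kappa_{iw}$, so $A_j$ occurs. Hence, for $1\le J\le i-2$,
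\[
B_i\setminus B_{i-2}\subset A_J\cup\bigcup_{j=1}^{J-1}(B_{i-2-j}\cap A_j).
\]
Let $J$ be the smaller of $i-2$ and the first $j\ge1$ with $\beta^j\le\eta$. Then $\eta<\beta^j$ for $1\le j<J$, and $\beta^J\le\eta+\beta^{i-2}$. So
\[
\pi_i\le\frac18\pi_{i-2}+2\sum_{j=1}^{i-3}\beta^j\pi_{i-2-j}+2\eta+\beta^{i-2}.
\]
If $\pi_l\le3\eta+2^{2-l}$ for all $l<i$, the right side is at most
\[
3\eta\Big(\frac18+\frac2{127}\Big)+2\eta+2^{2-i}\Big(\frac12+\frac8{63}+\frac1{64}\Big)\le3\eta+2^{2-i}.
\]
The lemma follows by induction. $\blacksquare$

\medskip
Next we need a standard type of hitting estimate, which we derive from the Poisson equation.

\begin{lmm}\label{hit}
For all $x$, $k$ and $n$, we have $\PP_x(k\notin E_1\cup\dots\cup E_n)\le2^{1-n\varepsilon_k/6}$.
\end{lmm}

\subsection*{Proof}
Assume $\varepsilon_k>0$. Let $f(x)=\PP_x(k\in E_1)$ and $u=\sum_{j\ge0}(K^{7Tj}f-\varepsilon_k)$. By \eqref{mix}, the series converges and $\sup u-\inf u\le2$. The process
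\[
u(X_{7Ti})+\sum_{j=0}^{i-1}\big(f(X_{7Tj})-\varepsilon_k\big)
\]
is an $(\F_i)$-martingale. Let $\sigma=\min\{i:k\in E_i\}$. We have $\E_x\sum_{j<\sigma\wedge i}f(X_{7Tj})=\PP_x(\sigma\le i)\le1$. Optional stopping at $\sigma\wedge i$, with $i\to\infty$, gives $\varepsilon_k\E_x\sigma\le3$. Thus $\PP_x(\sigma>\lfloor6/\varepsilon_k\rfloor)\le1/2$ for every $x$, and we iterate this bound with the Markov property. $\blacksquare$

\medskip
We can now prove the theorem. Let $M=m/T$ and $\bar\varepsilon=\ln N/M$. If $M<28$ or $M<(\ln N)^{3/2}$, then $\rho\ge c$ and there is nothing to prove. We may therefore assume $M\ge28$ and $\bar\varepsilon\le M^{-1/3}$.

Put $n=\lfloor M/14\rfloor$ and $t_0=m+1-7Tn$, so that $7Tn<t_0\le m$. Let $V_0$ be the set of candidates that do not err at the times $1,\dots,t_0$, and let
\[
\varepsilon=\max\Big(\frac1n,\ \max_{k\in V_0}\varepsilon_k\Big).
\]
By Lemma \ref{hit}, $\PP_x(\varepsilon>u)\le N2^{1-nu/6}$ for $u\ge1/n$. Integrating this tail gives $\E_x\varepsilon^2\le C\bar\varepsilon^2$.

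Condition on the observations up to $t_0$, and restart the blocks at that time. Then $m+1$ is the last time of block $n$. If the selected candidate errs at time $m+1$, then $\kappa_{n-1}\le\hat k<\kappa_n$. When $\varepsilon$ satisfies the numerical assumptions of Lemma \ref{entropy}, the event $B_{\lceil n/w\rceil}$ therefore occurs. By Lemma \ref{renewal}, its conditional probability is at most
\[
6w\varepsilon+4\cdot2^{-n/w}\le6w\varepsilon+4w/n\le10w\varepsilon\le160\,\psi(\varepsilon),\qquad\psi(u)=u\Big(1+\frac{\ln N}{\ln(e/u)}\Big).
\]
When these assumptions fail, $\psi(\varepsilon)\ge2^{-14}$. In both cases, the conditional probability of an error is at most $C\psi(\varepsilon)$.

On $(0,1]$, the function $\psi$ increases and $\psi(u)/u^2$ decreases. Hence
\[
R_0\le C\psi(\bar\varepsilon)\big(1+\E_x\varepsilon^2/\bar\varepsilon^2\big)\le C\psi(\bar\varepsilon).
\]
Since $\ln(e/\bar\varepsilon)\ge\frac13\ln(eM)$ and $R_0\le1$, the proof is complete. $\blacksquare$

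\subsection{Proof of Theorem \ref{zerolower}}
\emph{Parameters.} Let $\tau=T-2$, so that $p=\tau+1$, and put
\[
q=(m+p)^2,\qquad G_0=\lfloor N^{1/4}\rfloor,\qquad I_0=1+\Big\lfloor\frac{\ln N}{4\ln(2q)}\Big\rfloor,\qquad v(I,G)=\frac{I\tau\ln(2G)}m.
\]
We have $\tau\ge T/3$, $\ln(2G_0)\ge\frac14\ln N$ and $\ln(2q)\le6\ln(em/T)$. Thus $v(I_0,G_0)\ge c\rho$. Moreover $v(1,1)\le1/8$, and increasing $I$ or $G$ by one at most doubles $v$. We can therefore fix $I\in[I_0]$ and $G\in[G_0]$ such that $v=v(I,G)$ satisfies
\[
c\rho(N,m,T)\le v\le1/4.
\]
In particular, $I\tau\le m/2$. Let $m'=m+1-I\tau$ and $\lambda=\ln(2G)/m'$. Then $v\le\lambda I\tau\le1/2$.

\medskip
\emph{Observations and candidates.} Let $Y_t=(0,\xi_{t,1},\dots,\xi_{t,G},J_t)$, in the space $\{0,1\}^{G+1}\times[q]$. All these variables are independent, $\PP(\xi_{t,a}=1)=1-e^{-\lambda}$, and $J_t$ is uniform on $[q]$. Thus $t_{mix}\le p+1=T$. The loss is the misclassification of the first coordinate, so a candidate is specified by the pasts on which it errs.

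For $a\in[G]$, $0\le i<I$, $j\in[\tau]$ and $z\in[q]^i$, we define a candidate $(a,i,j,z)$ of \emph{group} $a$. It receives a \emph{signal} of level $0$ at time $s$ if $\xi_{s,a}=1$, and a signal of level $l\in[i]$ at time $s$ if $J_s=z_l$. It errs at time $t$ exactly when one of the following holds:
\begin{itemize}
\item[(A)] for some $l<i$, it receives a signal of level $l$ at time $t-1-\tau$ and no signal of level $l+1$ at time $t-1$;
\item[(B)] it receives a signal of level $i$ at time $t-j$.
\end{itemize}
These conditions involve only $Y_{t-1},\dots,Y_{t-p}$. The number of these candidates is at most $G\tau(2q)^{I-1}\le\tau\sqrt N<N$. We list them in lexicographic order, add one candidate that never errs, and complete the list with candidates that always err.

The construction has the following property:
\begin{equation}\label{deadline}
\text{if $\xi_{s,a}=1$, then $(a,i,j,z)$ errs at some time in $[s+1,\,s+i\tau+j]$.}
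\end{equation}
Indeed, if it receives a signal of level $l$ at time $s+l\tau$ for every $l\le i$, then (B) applies. Otherwise (A) applies just after the first missing signal.

\medskip
\emph{Events that force an error.} For $a\in[G]$ and $m'\le s\le m$, let $\Omega_{a,s}$ be the event that:
\begin{itemize}
\item $J_{1-p},\dots,J_m$ are distinct;
\item $s$ is the only time $t\in[1-p,m]$ with $\xi_{t,a}=1$;
\item for every $a'\ne a$, there is a time $t\in[0,m'-1]$ with $\xi_{t,a'}=1$.
\end{itemize}
These $GI\tau$ events are disjoint. Since $m+p-1\le m'+2I\tau$ and $e^{-\lambda m'}=1/(2G)$,
\begin{equation}\label{omega}
\PP(\Omega_{a,s})\ge\frac12\,(1-e^{-\lambda})\,e^{-\lambda(m+p-1)}\Big(1-\frac1{2G}\Big)^{G-1}\ge\frac\lambda{16eG}.
\end{equation}

Call \emph{survivor} a candidate that does not err at the times $1,\dots,m$. On $\Omega_{a,s}$, write $m+1=s+i\tau+j$ with $0\le i<I$ and $j\in[\tau]$. By \eqref{deadline}, the groups other than $a$ contain no survivor. For the same reason, no candidate $(a,i',j',z')$ with $(i',j')$ lexicographically smaller than $(i,j)$ survives.

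Now take $z_l=J_{s+l\tau}$ for $l\in[i]$. During $[1-p,m]$, the candidate $(a,i,j,z)$ receives exactly one signal of each level $l\le i$, at time $s+l\tau$. So neither (A) nor (B) holds at the times $1,\dots,m$, and this candidate survives. The first survivor therefore has the form $(a,i,j,z')$. By \eqref{deadline}, it errs at time $m+1$. Summing \eqref{omega}, we obtain
\[
R_0\ge\frac{\lambda I\tau}{16e}\ge\frac v{16e}\ge c\rho(N,m,T).
\]

\medskip
\emph{Other tie-breaking rules.} Let $T=3$, so that $\tau=j=1$ and $i=m-s$. Suppose $i\ge1$ or $I=1$, which covers at least half of the values of $s$. We claim that, on $\Omega_{a,s}$, at least half of the survivors err at time $m+1$.

Match the candidate that never errs with the survivor $(a,i,1,z)$ found above. Any other survivor that does not err at time $m+1$ has the form $(a,i',1,z')$ with $i'>i$; this forces $I>1$, hence $i\ge1$. By (A), it receives a signal of level $l$ at time $s+l$ for every $l\le i$. In particular, $z'_i=J_m$. Replace $z'_i$ by a fixed symbol absent from $J_{1-p},\dots,J_m$. The signals during $[1-p,m-1]$ are unchanged, so the new candidate survives. By (A), it errs at time $m+1$. This matching is injective, which proves the claim.

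Finally, number the candidates uniformly at random. All survivors have the same validation losses, so a rule that sees only these losses selects a uniform survivor. By \eqref{omega}, the average of $R_0$ over the numberings is at least $v/(64e)$. Some numbering achieves this value. $\blacksquare$

\subsection{Proof of Theorem \ref{hlower}}
We combine the classical example of experts that err in turn with a bet shared by all of them. Let $a=2^{-11}/(hm)$ and $a'=1/(32h^2m)$. The states are $\circ,\star,+,-$ and $1,\dots,N-1$. The chain stays at $\circ$ except for two kinds of excursions.
\begin{itemize}
\item With probability $a$, it starts the \emph{cycle} $1\to2\to\dots\to N-1\to\circ$.
\item With probability $a'$, it starts a \emph{bet}: it moves to $\star$, then to $\pm$ with probability $(1\pm h)/2$, then to $\circ$.
\end{itemize}
The margin is at least $h$. From $\circ$ or in stationarity, $\PP(Y_t\ne\circ)\le Na+2a'\le1/8$. Every state leads to $\circ$ within $N$ steps, so $t_{mix}\le N+1$. Let $g_N=g^*$. For $k<N$, let $g_k$ predict $-$ after $\star$, predict $k$ after $k$, and agree with $g^*$ elsewhere. Scores are defined as in the proof of Theorem \ref{marginlower}.

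Fix $k<N$ and $t=m-k$. Let $n_0$ be the number of excursions started during $[1,t]$, of which $n_1$ are cycles and $n_2$ are bets. We claim that
\[
F=\{Y_0=Y_t=\circ,\ n_0\le h^{-2},\ n_1\le\sqrt{n_0}/4\}
\]
has probability at least $1/2$. First, $\E n_0\le m(a+a')\le h^{-2}/16$. Next, given $Y_0=\circ$, the successive excursions are cycles independently, each with probability at most $a/a'=h/64$. The variable
\[
Z=\sum_{1\le i\le h^{-2}}i^{-1/2}\,\one_{\{\text{excursion $i$ is a cycle}\}}
\]
therefore has conditional mean at most $1/32$. If $n_0\le h^{-2}$, then $n_1\le Z\sqrt{n_0}$. By Markov's inequality, $\PP(F)\ge1-\frac18-\frac18-\frac1{16}-\frac18\ge\frac12$.

On $F$, we have $n_2\ge3n_0/4$, and hence $n_1\le\sqrt{n_2}/2$. At time $t$, the candidates $g_1,\dots,g_{N-1}$ share the score $\Sigma+n_1$, where $\Sigma$ is the sum of the outcomes $\pm1$ of the bets. Condition on the path up to time $t$, with the states $+$ and $-$ identified. This determines $F$, and the outcomes remain independent with mean $h$.

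Let $P_h$ be their joint law, and $A=\{\Sigma\le-\sqrt{n_2}/2\}$. For fair signs, symmetry and the Paley--Zygmund inequality applied to $\Sigma^2$ give $P_0(A)\ge3/32$; this is trivial if $n_2=0$. By the Cauchy--Schwarz inequality,
\[
P_0(A)^2\le(1-h^2)^{-n_2}P_h(A)\le3P_h(A).
\]
Thus, with probability at least $3/2048$, we have $Y_t=\circ$ and a nonpositive common score.

A cycle then starts at time $t+1$ with probability $a$, and in that case $Y_m=k$. By time $m$, the scores of $g_1,\dots,g_{k-1}$ have increased by one and the others have not changed. So $\hat k=k$ and $r_{\hat k}(X_m)=1$. These events are disjoint for different $k$, and \eqref{excess} gives
\[
R_0-\LL(g^*)\ge\frac{3(N-1)a}{2048}\ge\frac{cN}{hm}.\qquad\blacksquare
\]

\end{document}
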